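# A DOUBLY LOGARITHMIC ALGORITHM FOR APPROXIMATE CONVEX OPTIMIZATION WITH QUASI-SELF-CONCORDANT OBJECTIVE AND CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider feasible convex programs in the unit ball of $\mathbb R^n$ whose objective and $m$ constraints are quasi-self-concordant, with parameter $M$, on the ball of radius 3. The class includes linear, convex quadratic, exponential and log-sum-exp functions. We find a point that is optimal and feasible up to relative error $\nu$ using $\mathrm{poly}(n,\log m,\log M)\cdot\log\log(1/\nu)$ evaluations of the functions and their first two derivatives. No constraint qualification, strong convexity or further condition number is needed. The number of exact arithmetic operations is quasi-polynomial in $n$, $m$, $\log M$ and $\log\log(1/\nu)$. As a consequence, feasibility of a geometric program can be decided exactly in quasi-polynomially many unit-cost operations. So can the question whether a termination probability of a recursive Markov chain exceeds a given rational.

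KEYWORDS: Convex Programming, Oracle Complexity, Newton's Method, Geometric Programming, Resource Allocation.

## 1 Introduction

Friedman [12] showed how to minimize a convex function to relative accuracy $\nu$, over a region on which linear optimization is strongly polynomial, in a number of steps that does not depend on the data. He closed by suggesting that such results be extended, possibly to convex constraints. Linear programming is now known to be strongly polynomial [19, 15], so his argument applies to every polytope. What remains is the treatment of nonlinear constraints and the factor $\log(1/\nu)$ in his bound.

For arbitrary convex functions this factor cannot be improved [18]. Newton's method replaces it by $\log\log(1/\nu)$, a term that is necessary even for smooth strongly convex functions [3]. However, the usual theorems apply only near a regular solution, in a neighborhood that depends on the data. With many constraints the solution may be arbitrarily degenerate.

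We show that for quasi-self-concordant functions degeneracy does not matter. Put
$$\Lambda=\log(nmM)+\log\log(1/\nu).$$
For a feasible program of the form given in Section 3, we find a point that is optimal and feasible up to relative error $\nu$ with
$$\mathcal O\big(n^5\log(nmM)\,\Lambda\big)$$
calls to a second-order oracle. Each call is accompanied by at most one convex quadratic minimax problem, so the general problem reduces to the quadratic one at polynomial cost. We then solve the quadratic problem by linear programming, for a total of
$$n^{\mathcal O(1)}(m\Lambda)^{\mathcal O(\log m)}$$
operations. This second bound is only quasi-polynomial in $m$, and it counts exact operations rather than bits.

A doubly exponentially small error is enough to answer exact algebraic questions. We decide feasibility of a geometric program of encoding length $L$ in $L^{\mathcal O(\log L)}$ unit-cost operations. This includes the threshold problem for recursive Markov chains. Etessami and Yannakakis [11] placed that problem in PSPACE, and Meiburg's theorem [16] places it in the counting hierarchy. Newton's method can need exponentially many iterations on it [22], and general algebraic methods are exponential in $n$ [20]. We know of no earlier subexponential bound.

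Quasi-self-concordance was introduced by Bach [4]. The global methods of Carmon et al. [7] and Doikov [10] have bounds at least logarithmic in the accuracy, and we follow [7] in minimizing over small balls. Sequences of quadratically constrained models were studied by Anitescu [2] and by Fukushima, Luo and Tseng [13], who prove local superlinear convergence under constraint qualifications and growth conditions. Our quadratic solver uses Chubanov's type of cut [8] and a form of Wright's stabilized Newton step [23]. Its search procedure borrows recursive amplification from Soleymani and Farina [21], and weighted tuples of bids from OpenAI's price search [19], as presented in [9].

## 2 Oracles

A convex $C^3$ function is *quasi-self-concordant* with parameter $M$ on a ball if
$$|D^3f(x)[h,h,k]|\le M\|k\|\,D^2f(x)[h,h]$$
for all $x$ in the ball and all $h,k$. Write $|h|_P^2=h^tPh$. The definition has two standard consequences:
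$$\nabla^2f(y)\preceq e^{M\|y-x\|}\nabla^2f(x),\qquad |D^3f(x)[a,b,k]|\le M\|k\|\,|a|_{\nabla^2f(x)}|b|_{\nabla^2f(x)}.\tag{1}$$
The first follows by integrating along a segment. The second holds because the matrix $D^3f(x)[\cdot,\cdot,k]$ lies between $\pm M\|k\|\nabla^2f(x)$.

Linear and convex quadratic functions have $M=0$, and $e^{a^tx}$ has $M=\|a\|$. Nonnegative combinations preserve $M$, whatever their coefficients. A $C^3$ function whose Hessian is at least $\alpha I$ and is $\beta$-Lipschitz has $M=\beta/\alpha$.

One oracle call returns the values, gradients and Hessians of all functions of the program at one point.

## 3 $\nu$-Accuracy

Consider the program
$$f^*=\min\{f_0(x)\mid f_1(x)\le0,\dots,f_m(x)\le0,\ \|x\|\le1\}.\tag{2}$$
We assume that it is feasible, and that every $f_i$ is quasi-self-concordant on the ball of radius 3 with a known integer parameter $M$. We take $m,M\ge2$ and $\nu\le1/4$.

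Let $\operatorname{osc}f$ be the difference between the maximum and minimum of $f$ on the unit ball. A point $x$ of that ball is *$\nu$-accurate* if
$$f_0(x)-f^*\le\nu\operatorname{osc}f_0,\qquad f_i(x)\le\nu\operatorname{osc}f_i\quad(i\ge1).$$
Some violation must be allowed, since the feasible set may be a single point that finitely many oracle calls do not determine. For polytopes with a known interior ball we recover exact feasibility in Section 7.

We first remove the scale of each function. Let $\omega=\|\nabla f(0)\|_1+\operatorname{tr}\nabla^2f(0)$. If $\omega=0$, then $f$ is constant by (1) and can be ignored. Convexity gives $\operatorname{osc}f\ge\|\nabla f(0)\|$. For a unit vector $u$, (1) gives
$$2\operatorname{osc}f\ge f(u/M)+f(-u/M)-2f(0)\ge u^t\nabla^2f(0)u/(3M^2).$$
Hence $\omega\le7nM^2\operatorname{osc}f$.

Divide each function by its $\omega$, and put $B=2^{5M+5}$. By (1), on the ball of radius 3 the quantities $|f(x)-f(0)|$, $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $B/2$. Subtract $f_0(0)$ from $f_0$, and discard the constraints with $f_i(0)<-B/2$, which hold everywhere. Feasibility gives $f_i(0)\le B/2$ for the others. It now suffices to solve the following problem with $\varepsilon=\nu/(7nM^2)$.

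**Absolute problem.** In (2), suppose that all values, gradients and Hessians are bounded by $B\ge4$ on the ball of radius 3. Given $0<\varepsilon\le1$, find $x$ in the unit ball with $f_0(x)\le f^*+\varepsilon$ and $f_i(x)\le\varepsilon$ for $i\ge1$.

For this problem we write $\Lambda=\log(nmM)+\log\log(B/\varepsilon)$. With the choices above, this agrees with the earlier $\Lambda$ up to a constant factor.

## 4 Arithmetic Operations and Linear Programming

We count additions, subtractions, multiplications, divisions and comparisons of reals, together with ordinary bit operations on indices. We use the following result of OpenAI [19], in the form given in [15, Theorem 1]. *A linear program with real data can be solved exactly, with optimal primal and dual solutions when they exist, in a number of operations polynomial in its dimensions.*

Repeated squaring computes $2^k$, for $|k|\le R$, in $\mathcal O(\log R)$ operations. Binary search therefore locates a number of $[2^{-R},2^R]$ within a factor of two in $\mathcal O(\log^2R)$ operations. We call a number *moderate* if it lies in such a range with $\log R=\mathcal O(\Lambda)$. All bounds and tolerances in Section 5 are moderate.

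**Quadratic problem.** We are given quadratics $g_1,\dots,g_N$ on $\mathbb R^n$, with $N\ge2$, and an integer $R\ge n+N$. Their coefficients are at most $2^R$ in absolute value, and their Hessians are at least $2^{-R}I$. Find $x$ and a probability vector $\lambda$ with
$$\max_i g_i(x)\le\min_y\sum_i\lambda_ig_i(y)+2^{-R}.$$

## 5 The Algorithm

The algorithm has three nested steps.

I. Run the ellipsoid method until one of its centers is very near the optimum.

II. At each center, solve a local version of the problem by a sequence of quadratic problems.

III. Solve each quadratic problem by linear programming.

We begin with Step II, which is the source of the doubly logarithmic oracle bound. Step III is given in Section 6.

### 5.1 The Local Problem

Let $\varphi_1,\dots,\varphi_N$ be quasi-self-concordant with parameter 1 on the unit ball about a point $c$. Suppose that on this ball their values, gradients and Hessians are bounded by $B\ge4$, and their Hessians are at least $\varepsilon I$, where $0<\varepsilon\le1$. Put $\Phi=\max_i\varphi_i$. We assume that the minimizer $x^\dagger$ of $\Phi$ on the ball satisfies
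$$\|x^\dagger-c\|\le r:=(72Nn)^{-12n}.$$

We enclose $x^\dagger$ in shrinking ellipsoids. Volume alone is not an adequate measure of progress, because some axes may stay long while others become very short. For $P\succ0$ with eigenvalues $\pi_1\le\dots\le\pi_n$, let $d_k(P)$ be the reciprocal of the sum of the $k\times k$ principal minors of $P^{-1}$. It can be read from a characteristic polynomial. It is monotone in $P$ and homogeneous of degree $k$, and
$$n^{-k}\pi_1\cdots\pi_k\le d_k(P)\le\pi_1\cdots\pi_k.$$
We will always have $P\succeq r^{-2}I$, so that
$$d_k(P)\ge(72N)^{24nk}.\tag{3}$$
Call $P'\succeq P$ *close* to $P$ if $d_k(P')\le d_k(P)^{1+1/(12n)}$ for every $k$.

**Lemma 1** *Let $P\succeq r^{-2}I$, $H=\nabla^2\varphi_i(c)$ and $\theta>0$, and suppose that $P+H/\theta$ is close to $P$. If $\|\xi-c\|\le1$ and $|h|_P\le1$, then*
$$|D^3\varphi_i(\xi)[h,h,h]|\le3n^3\sqrt r\,\theta.$$

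Proof: Let $\pi_1'\le\dots\le\pi_n'$ be the eigenvalues of $P'=P+H/\theta$. Choose orthogonal eigenvectors $u_k$ of length $(\pi'_k)^{-1/2}$. Then $\|u_k\|\le\pi_k^{-1/2}$, $|u_k|_P\le1$ and $|u_k|_H^2\le\theta$. Write $h=\sum t_ku_k$.

The parallelepiped spanned by $u_1,\dots,u_{k-1},h$ has $k$-dimensional volume at least $|t_k|(\pi'_1\cdots\pi'_k)^{-1/2}$. It is also the image under $P^{-1/2}$ of a parallelepiped with edges of length at most 1. Its volume is therefore at most $(\pi_1\cdots\pi_k)^{-1/2}$. Thus
$$t_k^2\le\frac{\pi_1'\cdots\pi_k'}{\pi_1\cdots\pi_k}\le n^k\frac{d_k(P')}{d_k(P)}\le n^n\pi_k^{1/12}\le\pi_k^{1/6}.$$

Expand $D^3\varphi_i(\xi)[h,h,h]$ into $n^3$ terms. Consider a term with indices $a,b\le k$. Its coefficient satisfies $|t_at_bt_k|\le\pi_k^{1/4}$. Apply (1), taking the Euclidean norm of the shortest vector $u_k$. Since $\nabla^2\varphi_i(\xi)\preceq3H$,
$$|D^3\varphi_i(\xi)[u_a,u_b,u_k]|\le3\theta\pi_k^{-1/2}.$$
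Each term is therefore at most $3\theta\pi_k^{-1/4}\le3\theta\sqrt r$. □

**Step II:**

1. Put $H_i=\nabla^2\varphi_i(c)$. Set $P_0=r^{-2}I$, $P_1=\dots=P_N=0$ and $y_0=\dots=y_N=c$.
2. Repeat the following round.

   (a) Put $P=\sum_{i=0}^NP_i$, and let $x$ minimize $\sum_{i=0}^N|x-y_i|^2_{P_i}$.

   (b) For $1\le i\le N$, let $\theta_i$ be the first of $\varepsilon,2\varepsilon,4\varepsilon,\dots$ for which $P+H_i/\theta_i$ is close to $P$.

   (c) Let $g_i$ be $\theta_i$ plus the quadratic Taylor polynomial of $\varphi_i$ at $x$. Put $\psi(y)=|y-x|_P^2-2N$.

   (d) Solve the quadratic problem for the $2N$ functions $g_i$ and $g_i+2B\psi$, to accuracy $\varepsilon$. Call the resulting point $x^+$. Write the resulting convex combination as $\mathcal L=\sum\lambda_ig_i+\mu\psi$, and let $\bar x$ minimize $\mathcal L$.

   (e) Choose $j$ maximizing $\lambda_j\theta_j$. If $\theta_j=\varepsilon$, output $x^+$ and stop. Otherwise replace $(P_j,y_j)$ by $(H_j/(18N\theta_j),\bar x)$, provided this enlarges $P_j$.

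By (3), every $\theta_i\ge B$ passes the test in (b). The test is monotone, so (b) is a binary search on the exponent. In (e), the old and new matrices are both multiples of $H_j$ and are therefore comparable.

**Theorem 1** *Under the assumptions of this subsection, Step II stops after $\mathcal O(n^2(\log(2nN)+\log\log(B/\varepsilon)))$ rounds. Its output satisfies $\Phi(x^+)\le\Phi(x^\dagger)+3N\varepsilon$.*

Proof: We maintain the invariant $|x^\dagger-y_i|_{P_i}\le1$ for all $i$. It holds initially. By the choice of $x$, it gives $|x^\dagger-x|_P^2\le N+1$, so $\psi(x^\dagger)\le0$.

Let $G=\max_ig_i+2B\max\{0,\psi\}$, and put $t=|x^+-x|_P\ge\|x^+-x\|$. We have $G(x^+)\le G(x)+\varepsilon$, while convexity gives $\max_i g_i(x^+)\ge G(x)-Bt$. Hence $2B(t^2-2N)\le Bt+\varepsilon$, which forces $t^2\le8N$.

The ellipsoid $|y-x|_P^2\le8N$ thus contains both $x^+$ and $x^\dagger$. It lies in the unit ball about $c$. On it, Lemma 1 bounds the Taylor error of $\varphi_i$ by
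$$\tfrac12(8N)^{3/2}n^3\sqrt r\,\theta_i\le\theta_i/2.$$
In particular, $\varphi_i\le g_i\le\varphi_i+2\theta_i$ there. Consequently
$$\Phi(x^\dagger)\le\Phi(x^+)\le G(x^+)\le\mathcal L(\bar x)+\varepsilon\le\mathcal L(x^\dagger)+\varepsilon\le\Phi(x^\dagger)+2\sum_i\lambda_i\theta_i+\varepsilon.$$
Every $\theta_i$ is at least $\varepsilon$. So both $\Phi(x^+)-\Phi(x^\dagger)$ and $\mathcal L(x^\dagger)-\mathcal L(\bar x)$ are at most $3N\lambda_j\theta_j$. This proves the accuracy claim when $\theta_j=\varepsilon$.

The Hessian of $\mathcal L$ is at least $\lambda_jH_j/3$, and $\lambda_j>0$. Hence $|x^\dagger-\bar x|^2_{H_j}\le18N\theta_j$, which preserves the invariant.

Suppose that the round does not stop. Then $P+2H_j/\theta_j$ is not close to $P$. The next matrix $P^+$ dominates both $P$ and $H_j/(18N\theta_j)$, so $P+2H_j/\theta_j\preceq72NP^+$. For some $k$, using (3),
$$d_k(P^+)\ge(72N)^{-k}d_k(P)^{1+1/(12n)}\ge d_k(P)^{1+1/(24n)}.$$
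None of the $n$ numbers $\ln d_k(P)$ ever decreases, and one of them is multiplied by at least $1+1/(24n)$ in each such round. They all lie between 1 and $n\ln(r^{-2}+B/\varepsilon)$. This bounds the number of rounds. □

The proof allows a Taylor error of $\theta_i$ where we have $\theta_i/2$, and a Hessian ratio of 3 where we have $e$. It therefore remains valid if the values, gradients and Hessians of the $\varphi_i$ are supplied with errors of norm at most $\varepsilon/100$.

### 5.2 The Ellipsoid Method

We return to the absolute problem, with its own $B$ and $\varepsilon$. Put $\eta=\varepsilon/(4B)$ and
$$F(x)=f_0(x)+\eta\|x\|^2+\frac{5B}{\eta}\max\{0,f_1(x),\dots,f_m(x),\|x\|^2-1\}.$$
Let $x^*$ minimize $F$ on the ball of radius 3. Feasibility gives $F(x^*)\le f^*+\eta$.

Suppose that $x$ lies in this ball and $F(x)\le F(x^*)+2\eta$. Then $f_0(x)\le f^*+3\eta$, and the maximum in the definition of $F$ is at most $\eta$. It follows that $x/(1+\eta)$ solves the absolute problem. In particular $\|x^*\|\le5/4$.

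Put $N=2(m+2)$ and $\rho=r/(2M)$, with $r$ as in Section 5.1. Let $K$ be a moderate Lipschitz constant for $F$ on the ball of radius 3. For $\|c\|\le2$ define
$$F_c(x)=F(x)+K\max\{0,\ \|x-c\|^2/\rho^2-1\}.$$
This is a maximum of $N$ quasi-self-concordant functions with Hessians at least $2\eta I$. Its minimizer $x_c$ on the ball of radius $1/M$ about $c$ satisfies $\|x_c-c\|\le2\rho$, since $F_c>F_c(c)$ farther out. After multiplying the variables by $M$, Theorem 1 applies with moderate parameters. It yields $\hat x$ with
$$F_c(\hat x)\le F_c(x_c)+\eta(\rho^2/32)^2.$$
Strong convexity then gives $\|\hat x-x_c\|\le\rho^2/32$.

**Step I:**

1. Start the central-cut ellipsoid method [14] with the ball of radius 2.
2. For $\mathcal O(n^2\log(1/\rho))$ iterations, treat the center $c$ as follows.

   (a) If $\|c\|>2$, keep the halfspace $c^t(y-c)\le0$.

   (b) Otherwise compute $\hat x$. Round $\hat x-c$ to a dyadic vector $a$, with error at most $\rho^2/32$. If $a=0$, go to 3. Otherwise keep the halfspace $a^t(y-c)\ge0$.
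3. Among the points $\hat x$, take one with least $F$ and output $\hat x/(1+\eta)$.

**Theorem 2** *The absolute problem can be solved with $\mathcal O(n^5\log(nmM)\Lambda)$ oracle calls and at most as many quadratic problems. Each quadratic problem has $n$ variables, $4(m+2)$ functions and $\log R=\mathcal O(\Lambda)$. The remaining work is polynomial in $n$, $m$ and $\Lambda$. Oracle errors below a suitable moderate tolerance are permitted.*

Proof: If some center has $\|x^*-c\|\le\rho$, then $x_c=x^*$ and $F(\hat x)\le F(x^*)+\eta$, which suffices. Suppose that no center has this property.

At a center treated in (b), optimality of $x_c$ gives $-\mu(x_c-c)\in\partial F(x_c)$ for some $\mu\ge0$. Here $\mu=0$ requires $\|x_c-c\|\le\rho$ and implies $x_c=x^*$, which we have excluded. Thus $\mu>0$ and $\|x_c-c\|\ge\rho$. The subgradient inequality then gives $(x_c-c)^t(x^*-x_c)\ge0$.

For $\|y-x^*\|\le\rho/2$ we obtain $(x_c-c)^t(y-c)\ge\rho^2/2$. Since $\|y-c\|\le4$ and $\|a-(x_c-c)\|\le\rho^2/16$, also $a^t(y-c)>0$. So $a\ne0$, and every cut retains the ball of radius $\rho/2$ about $x^*$. This contradicts the decrease in volume after $\mathcal O(n^2\log(1/\rho))$ cuts.

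There are $\mathcal O(n^3\log(nmM))$ centers, and each needs $\mathcal O(n^2\Lambda)$ rounds. The statement on errors follows from the remark after Theorem 1, because the pieces of $F_c$ are explicit quadratics plus moderate multiples of the $f_i$. The unused $\eta$ covers errors in the final comparison. □

## 6 The Quadratic Problem

The main difficulty is that the optimal multipliers may have very different orders of magnitude. Given a guess at their exponents, we will either finish or name one coordinate that is *not* the most underestimated. We first show that such answers suffice.

### 6.1 Searching for the Exponents

**Theorem 3** *Let $R\ge N\ge2$. There is a deterministic procedure, using $(N\log R)^{\mathcal O(\log N)}$ queries and bit operations, with the following property. It submits integer vectors $y\in[0,RN^{\mathcal O(1)}]^N$ and receives an arbitrary index $i$ in reply to each. At the end, no $v\in\{0,\dots,R\}^N$ satisfies*
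$$v_i-y_i<\max_j(v_j-y_j)\tag{4}$$
*for all the queries and their replies.*

Proof: We describe a procedure whose length is bounded regardless of the replies, and suppose that some $v$ satisfies (4) throughout its run.

An *$s$-routine* takes $y\ge0$ and returns an $i$ such that at least $s$ indices $k$ have $v_k-y_k>v_i-y_i$. A single query is a 1-routine. We will build an $(s+1+\lfloor s/12\rfloor)$-routine from polynomially many calls to an $s$-routine. After $\mathcal O(\log N)$ levels we reach $s\ge N$, and one call at $y=0$ gives a contradiction.

*Construction.* On input $y$, put $D=R+\max_jy_j$ and $E=N^2(D+1)^2$. For each index $i$ keep a table of weights, initially 1, on the quadruples $(j,k,a,a')$ with $j,k\ne i$ and $a,a'\in\{0,\dots,D\}$. Let $W$ be the total weight of the table, and let $W_j$ be the weight of the quadruples in which the index $j$ occurs.

For an integer vector $z\ge0$ with $z_i=0$, the *excess* of a quadruple is $\max\{0,a-z_j,a'-z_k\}$. Table $i$ proposes a vector $z$ minimizing
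$$\sum\text{weight}\cdot\text{excess}+\tfrac14\sum_jW_jz_j.\tag{5}$$
Clearly $z_j\le D$. Call a quadruple *sensitive to $j$* if lowering $z_j$ by one would increase its excess. Optimality gives two facts.

- If $z_j>0$, the quadruples sensitive to $j$ weigh at least $W_j/4$.
- The quadruples of positive excess weigh at most $\frac14\sum_j W_j\le W/2$. This follows by raising every $z_j$, $j\ne i$, by one.

Let $Z$ be the coordinatewise maximum of the $N$ proposals. Call the $s$-routine at $y+Z$, and let $j$ be its answer. If $Z_j=0$, give the answer to table $j$. Otherwise give it to a table whose proposal has $z_j=Z_j$. The receiving table, say table $i$, is updated as follows.

- If $j\ne i$, multiply the weights of the quadruples containing the index $j$ by $9/8$. Then halve those sensitive to $j$.
- If $j=i$, multiply the weights of the quadruples of positive excess by $4/3$, and the others by $2/3$.

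By the two facts, $W$ never increases, so every weight is at most $E$. Repeat until some table $i$ has received more than $26N\lceil\log_2E\rceil$ answers, and return that $i$. This takes $\mathcal O(N^2\log E)$ calls.

*Correctness.* Fix $i$. Put $b_k=(v_k-y_k)-(v_i-y_i)\le D$ and $V=\{k\mid b_k>0\}$. Assuming $|V|\le13s/12$, we show that $i$ is not returned.

Whenever table $i$ receives an answer $j$, its proposal satisfies $z\le Z$ and $z_j=Z_j$. Therefore at least $s$ indices $k$ satisfy
$$b_k-z_k>b_j-z_j.\tag{6}$$
Call the quadruples $(j,k,b_j,b_k)$ with $j,k\in V$ *true*, and let $\Psi$ be the sum of the natural logarithms of their weights. There are three kinds of answer.

An answer outside $V\cup\{i\}$ does not change $\Psi$.

An answer $j\in V$ multiplies at least $|V|$ true weights by $9/8$. A true quadruple with indices $j,k$ is halved only if $b_j-z_j\ge\max\{0,b_k-z_k\}$. If this occurs, the $s$ indices in (6) lie in $V$, and $k$ is not one of them. So at most $2(|V|-s)\le|V|/6$ true weights are halved. Since $\ln(9/8)>(\ln2)/6$, $\Psi$ does not decrease.

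The answer $i$ implies, by (6), that $s$ members of $V$ have $b_k>z_k$. In particular $V\ne\emptyset$. At least $12/13$ of the true quadruples then have positive excess. So $\Psi$ increases by at least $(\frac{12}{13}\ln2-\ln\frac32)|V|^2>|V|^2/5$.

Since $\Psi\le|V|^2\ln E$, the answer $i$ is received $n_i\le5\ln E$ times. Suppose that $j\ne i$ is received $n_j$ times. The quadruple $(j,j,0,0)$ is never halved and never has positive excess. Hence $(9/8)^{n_j}(2/3)^{n_i}\le E$, which gives $n_j\le26\ln E$. Table $i$ therefore never passes the threshold.

*Cost.* The number $D$ at most doubles from one level to the next, so it stays below $RN^{\mathcal O(1)}$. For fixed $j,k$, the weights are constant on the cells of an arrangement of polynomially many lines on which $a$, $a'$ or $a-a'$ is constant. Thus (5) can be evaluated exactly in time polynomial in $N$ and $\log D$. It is an L$^\natural$-convex function of $z$, and such a function can be minimized on an integer box of side $D$ with polynomially many operations and evaluations in $N$ and $\log D$ [17, Chapter 10]. □

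### 6.2 Well-Conditioned Quadratics

Let $G_1,\dots,G_N$ be quadratics with $I\preceq\nabla^2G_i\preceq\kappa I$. Put $G=\max_iG_i$, and suppose that its minimizer $x^*$ has norm at most $2^R$. A *pair* $(x,\mu)$ consists of a point and a probability vector. We associate with it
$$G_\mu=\sum_i\mu_iG_i,\qquad\ell=\min_yG_\mu(y),\qquad\Delta=G(x)-\ell\ge0.$$
Given $K\ge1$, call the pair *final* if $\Delta\le2^{-R}$ or $\min_iG_i(x)<\ell-K\Delta$.

We need a conditional gradient subroutine.

**Refine$(x_0,\rho)$:** Put $X=\{y\mid\|y-x_0\|_\infty\le2\rho\}$, $C_0=8\kappa n$ and $x=x_0$. Repeat the following.

1. Minimize over $X$ the maximum of the tangent planes of the $G_i$ at $x$. Let $y$, $w$ and $\mu$ be the solution, value and multipliers of this linear program.
2. If $G(x)-w\le\rho^2/8$, return $(x,\mu)$.
3. Replace $x$ by $x+\tau(y-x)$, where $\tau=1$ the first time and $\tau=1/(16C_0)$ afterwards.

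**Lemma 2** *Refine stops after $\mathcal O(C_0^2)$ iterations. If $\|x_0-x^*\|\le\rho$, its pair has $\Delta\le\rho^2/8$.*

Proof: We have $w\le\min_XG$ and
$$G(x+\tau(y-x))\le G(x)-\tau(G(x)-w)+C_0\tau^2\rho^2.$$
The first step reaches a value at most $\min_XG+C_0\rho^2$. Each later step gains at least $\rho^2/(256C_0)$. This proves the first claim.

At termination let $x'$ minimize $G_\mu$ on $X$. Duality gives $G_\mu(x')\ge w\ge G_\mu(x^*)-\rho^2/8$. If $\|x_0-x^*\|\le\rho$, strong convexity gives $\|x'-x^*\|\le\rho/2$. Then $x'$ is interior to $X$, so $\ell=G_\mu(x')\ge w$. □

The main loop keeps a pair and a power of two $\delta$ with $\Delta\le\delta^2/2$. This implies $\|x-x^*\|\le\delta$.

**Step IIIA:**

1. Start with the pair from Refine$(0,2^R)$ and $\delta=2^{R-1}$.
2. While $\delta>2^{-R}$:

   (a) For each $i$, minimize the $i$th tangent plane at $x$ over those $y$ with $\|y-x\|_\infty\le\delta$ at which no tangent plane exceeds $G(x)$. If a solution $y$ makes $(y,\mu)$ final, output that pair and stop.

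   (b) Call Refine$(x,\delta)$.

   (c) Let $J$ be the Jacobian of $(G_1,\dots,G_N)$ at $x$, and put $H=\nabla^2G_\mu$. For each $t=1,2,4,\dots$ up to $R$, put $\eta=2^{-4t}$ and
   $$h=-(H+\eta\delta^{-2}J^tJ)^{-1}J^t\mu,$$
   and call Refine$(x+h,2^{-t}\delta)$.

   (d) Among the calls that achieve $\Delta\le\rho^2/8$, adopt the pair with least $\rho$. Set $\delta=\rho/2$.
3. Output the current pair.

**Theorem 4** *Under the assumptions of this subsection, Step IIIA finds a final pair in a number of operations polynomial in $n$, $N$, $\kappa$, $K$ and $\log R$.*

Proof: By Lemma 2, the call in (b) always qualifies. So $\delta$ at least halves in each iteration, and the output is final. Below, $C$ denotes quantities bounded by fixed polynomials in $n$, $N$, $\kappa$ and $K$.

Suppose that (a) does not stop. Each of its solutions $y$ gives a pair with $\Delta\le(1+\kappa n)\delta^2/2$, and that pair is not final. Hence $G_i(y)\ge G(x)-C\delta^2$, and the optimal value of the $i$th program is also at least $G(x)-C\delta^2$. Both $x$ and $x^*$ are feasible for these programs. At both points, every tangent plane thus has a value in $[G(x)-C\delta^2,G(x)]$. With $h^*=x^*-x$, this gives
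$$\|Jh^*\|\le C\delta^2.\tag{7}$$

Let $J_*$ be the Jacobian at $x^*$. Then $\|J_*-J\|\le C\delta$ and $J_*^t\mu=J^t\mu+Hh^*$. Also $\|J_*^t\mu\|\le\sqrt\kappa\,\delta$, because $G_\mu(x^*)-\ell\le\delta^2/2$.

Suppose that $J_*$ has no singular value in $(\eta\delta,\delta/\eta)$. Split $\mu=\mu'+\mu''$ along the small and large eigenspaces of $J_*J_*^t$. Then $\|J_*^t\mu'\|\le\eta\delta$ and $\|\mu''\|\le\sqrt\kappa\,\eta$. The vector $d=h-h^*$ satisfies
$$(H+\eta\delta^{-2}J^tJ)d=u+J^tw,$$
where
$$u=-J_*^t\mu'-(J_*-J)^t\mu'',\qquad w=-\mu''-\eta\delta^{-2}Jh^*.$$
By (7) and the preceding bounds, $\|u\|\le C\eta\delta$ and $\|w\|\le C\eta$. Taking the inner product with $d$ gives
$$\|d\|^2+\eta\delta^{-2}\|Jd\|^2\le\|u\|\|d\|+\|w\|\|Jd\|.$$
Therefore $\|d\|^2\le\|u\|^2+\delta^2\|w\|^2/\eta\le C\eta\delta^2$. Once $4^t\ge C$, we have $\|d\|\le2^{-t}\delta$, and the call in (c) qualifies.

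In the interval $[-R,R]$, mark the two endpoints and the binary logarithms of the singular values of $J_*$ that fall there. These at most $N+2$ marks do not change during the run. Let $D$ be the distance from $\log_2\delta$ to the nearest mark. If $D$ exceeds a constant multiple of $\log C$, the largest listed $t\le D/4$ qualifies, and $\log_2\delta$ falls by at least $D/8$. Otherwise it falls by at least 1.

Between two consecutive marks, the distance from the first thus grows geometrically, and then the distance to the second shrinks geometrically, apart from $\mathcal O(\log C)$ steps near each. There are $\mathcal O(N\log(CR))$ iterations in all. □

### 6.3 Arbitrary Quadratics

We now solve the quadratic problem of Section 4. Put $\gamma=1/(8N^2)$.

**Step IIIB:**

1. Run the procedure of Theorem 3 with range $6R$. Answer each query $y$ as follows.

   (a) Put $p_i=2^{y_i}/\sum_j2^{y_j}$ and
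   $$G_i=\frac{p_ig_i+\gamma\sum_jp_jg_j}{p_i+\gamma}.$$

   (b) Change variables so that $\sum_jp_j\nabla^2g_j$ lies between $(2/\gamma)I$ and $(8/\gamma)I$. An $LDL^t$ factorization and scaling by powers of two suffice. Then $I\preceq\nabla^2G_i\preceq16\gamma^{-2}I$.

   (c) Use Step IIIA with $K=256N^3$ to find a final pair $(x,\mu)$. Take its range parameter $R'=RN^{\mathcal O(1)}$ so large that $2^{R'}$ bounds the minimizer and $2^{-R'}\le2^{-R}\min_jp_j/4$.

   (d) Write $G_\mu=\sum\lambda_ig_i$, where $\lambda$ is a probability vector. Record $x$, $\lambda$, $\ell$ and the slacks $s_i=\ell-g_i(x)$.

   (e) If all $s_i\ge-2^{-R}$, output $(x,\lambda)$ and stop. Otherwise reply with an index maximizing $p_is_i$.
2. By linear programming, find a convex combination of the recorded slack vectors with all entries at least $-2^{-R}$. Output the same combination of the points $x$, in the original variables, together with the recorded $\lambda$ of largest $\ell$.

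**Theorem 5** *Step IIIB solves the quadratic problem in $n^{\mathcal O(1)}(N\log R)^{\mathcal O(\log N)}$ operations.*

Proof: Fix a query, and put $\beta_j=p_js_j$ and $\beta_{\max}=\max_j\beta_j$. By the definition of $G_j$,
$$\beta_j+\gamma\sum_k\beta_k=(p_j+\gamma)(\ell-G_j(x))\ge-2\Delta.\tag{8}$$

Suppose first that $\beta_{\max}\le16N\Delta$. The equality in (8) gives $\ell-G_j(x)\le32N\Delta/\gamma=K\Delta$ for every $j$. As the pair is final, $\Delta\le2^{-R'}$. The inequality in (8) gives $\beta_j\ge-4\Delta$, so $s_j\ge-2^{-R}$. The algorithm then stops in (e), and any output from (e) is correct.

Whenever a reply $i$ is given, we therefore have $\beta_i=\beta_{\max}>16N\Delta\ge0$. By (8), $\beta_j\ge-\beta_i/(4N)$ for all $j$.

Suppose that some $u\in[2^{-6R},1]^N$ had $u^ts\le0$ for every recorded $s$. At each query, $\sum_j(u_j/p_j)\beta_j\le0$ would give
$$u_i/p_i\le\tfrac14\max_ju_j/p_j.$$
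The vector with entries $v_j=6R+\lfloor\log_2u_j\rfloor$ would then satisfy (4) at every query, contrary to Theorem 3.

By the minimax theorem, some convex combination $\bar s$ of the recorded vectors has $u^t\bar s>0$ for every $u$ in this box. Every slack is at most $2^{4R}$, since $\ell\le2^R$ and $g_i\ge-2^R-n2^{3R-1}$ everywhere. Taking $u_j=1$ and all other entries $2^{-6R}$ gives $\bar s_j\ge-N2^{-2R}\ge-2^{-R}$. So the last linear program is feasible.

By convexity, each $g_j$ is at most $2^{-R}$ plus the largest recorded $\ell$ at the output point. This is the required inequality. The cost follows from Theorems 3 and 4. □

Combining Section 3 with Theorems 2 and 5 gives our main result.

**Theorem 6** *Suppose that program (2) is feasible, and that its functions are quasi-self-concordant with known parameter $M$ on the ball of radius 3. A $\nu$-accurate point can be found deterministically with $\mathcal O(n^5\log(nmM)\Lambda)$ oracle calls and $n^{\mathcal O(1)}(m\Lambda)^{\mathcal O(\log m)}$ operations, where $\Lambda=\log(nmM)+\log\log(1/\nu)$.*

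## 7 Resource Allocation and Geometric Programming

For linear constraints with a known interior ball, we can use Friedman's original error measure.

**Theorem 7** *Let $G=\{x\mid Ax\le\mathbf 1\}$ have $m$ rows, lie in the unit ball, and contain the ball of known radius $\varrho$ about the origin. Let $f$ be quasi-self-concordant with known parameter $M$ on the ball of radius 3. We can find $x\in G$ with*
$$f(x)-\min_Gf\le\nu\,(\max_Gf-\min_Gf)$$
*within the bounds of Theorem 6, with $\varrho\nu$ in place of $\nu$.*

Proof: Normalize $f$ as in Section 3. The same estimates, on the ball of radius $\varrho$, show that its range on $G$ is at least $\varrho^2/(7nM^2)$. Solve the absolute problem with constraints $\varrho(Ax-\mathbf 1)\le0$ and $\varepsilon=\nu\varrho^3/(14nM^2B)$. Dividing the result by $1+\varepsilon/\varrho$ puts it in $G$ and changes $f$ by at most $B\varepsilon/\varrho$. □

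In the standard form of the multi-resource allocation problem with externalities [12, Section 6], the feasible set is a product of simplices. After a translation and a dilation, $1/\varrho$ is polynomial in the dimension. Theorem 7 then applies whenever the negatives of the utilities satisfy its hypothesis. Exponential utilities with convex quadratic congestion costs are an example. The number of utility evaluations is doubly logarithmic in $1/\nu$, however unequally the consumers are weighted.

Next we turn to exact questions. A *posynomial* is a sum of monomials with positive coefficients. We take the coefficients rational and the exponents integers of either sign, all written in binary. The feasibility problem of geometric programming asks whether given posynomials satisfy $P_1(z)\le1,\dots,P_m(z)\le1$ at some $z>0$.

PosSLP is the problem of deciding whether the integer computed by an arithmetic circuit is positive. A unit-cost computation on rational input can be simulated, with polynomial overhead, by a Turing machine with a PosSLP oracle [1].

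**Theorem 8** *Feasibility of a geometric program of encoding length $L$ can be decided exactly in $L^{\mathcal O(\log L)}$ operations, and hence in quasi-polynomial time with a PosSLP oracle. The problem also lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.*

Proof: We use two known facts.

- Consider a set defined by integer polynomial equations and weak inequalities of bounded degree and total length $S$. The ball of radius $2^{2^{\mathrm{poly}(S)}}$ about the origin meets the set if it is nonempty, and contains it if it is bounded [5].
- The arithmetic-geometric mean method computes $e^t$, for $|t|\le R$, to within $2^{-R}$ in $\log^{\mathcal O(1)}R$ operations [6]. Here the argument is first reduced by halving, and square roots are approximated by Newton's method.

Introduce variables for the $1/z_j$ and for the intermediate results of repeated squaring and multiplication. The program becomes a quadratic system of polynomial length. So there is a power of two $U=2^{\mathrm{poly}(L)}$ such that a feasible program has a solution with $\|\ln z\|\le U$.

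Suppose instead that the program is infeasible. By compactness, the set
$$\{(z,t)\mid 2^{-2U}\le z_j\le2^{2U},\ t\ge0,\ t(P_i(z)-1)\le1\text{ for all }i,j\}$$
is bounded. It too has a quadratic description of polynomial length. Hence $t\le T$ on it, for a known $T=2^{2^{\mathrm{poly}(L)}}$. This means that $\max_iP_i(z)\ge1+1/T$ whenever $\|\ln z\|\le U$.

Put $f_0=0$, $f_i(x)=P_i(e^{Ux_1},\dots,e^{Ux_n})-1$ and $\varepsilon=1/(3T)$. These functions are quasi-self-concordant, and $\log M$ and $\log\log(B/\varepsilon)$ are polynomial in $L$. By the second fact, each oracle call can be simulated to the required tolerance in polynomially many operations.

Run Step I. Its local problems are well defined whether or not the program is feasible. Accept if the output lies in the unit ball and all the $f_i$, evaluated there to within $\varepsilon/2$, are at most $2\varepsilon$. Theorem 2 and the gap just proved show that this decision is correct. Theorem 5 gives the cost.

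For the last claim, note that the final linear program of Step IIIB has a solution using at most $N+1$ slack vectors. A nondeterministic machine can guess the corresponding queries, or the single query at which step 1(e) stops. It then carries out the rest of Step IIIB in polynomially many operations, and abandons the branch if no solution results. Some branch completes the whole algorithm, and every branch that does so gives the correct decision. □

The termination probabilities of a recursive Markov chain form the least nonnegative vector $q$ satisfying $P(q)\le q$, where $P$ is a polynomial map with nonnegative rational coefficients. The zero coordinates of $q$ can be found and removed in polynomial time [11]. For a remaining coordinate $q_1$ and a rational $\theta>0$, we have $q_1\le\theta$ exactly when the geometric program
$$P_j(z)/z_j\le1\ \text{ for all }j,\qquad z_1/\theta\le1$$
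is feasible. The bounds of Theorem 8 therefore hold for deciding whether a termination probability exceeds a given rational. That problem is PosSLP-hard [11], so removing the oracle would give the same time bound for PosSLP itself.

## 8 Conclusions

For feasible quasi-self-concordant programs in a ball, the doubly logarithmic rate of Newton's method holds globally, with a factor polynomial in $n$, $\log m$ and $\log M$. Degeneracy and the scale of the data play no part in the bound.

We have not obtained a polynomial bound on the total number of operations. The only superpolynomial factor comes from the search in Theorem 3. By Theorem 2, any algorithm for the quadratic problem that is polynomial in $n$, $N$ and $\log R$ would remove it, and would make geometric programming polynomial-time Turing equivalent to PosSLP. Semidefinite constraints lie outside our hypotheses, and we make no claim about them.
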